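# The Critical Batch-Size Exponent of the Mini-Batch Stochastic Krasnosel'skiĭ–Mann Algorithm without Bounded Variance Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mini-batch stochastic Krasnosel'skiĭ–Mann algorithm seeks a fixed point of the mean of finitely many nonexpansive mappings. We ask how slowly its batch size may grow if the fixed point residual is to vanish almost surely and no bound on the variance is assumed. For step sizes of order $k^{-a}$ and batch sizes of order $k^c$, we prove that the residual vanishes whenever $5a+4c>1$. We also construct four nonexpansive mappings on $\ell^2$ for which it is almost surely unbounded whenever $5a+4c<1$. The critical batch exponent for a constant step size is therefore $1/4$, and the critical step exponent for a single sample is $1/5$. We determine the exact exponent of the worst-case almost-sure rate between this threshold and the square-summable regime. Finally, we show that polylogarithmic batch sizes suffice if the variance is bounded or if only mean-square convergence is required.

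## 1 Introduction

### 1.1 Nonexpansive fixed point problem and its residual

Let $T$ be a nonexpansive mapping with a fixed point on a real Hilbert space $H$. The usual measure of progress of the Krasnosel'skiĭ–Mann algorithm $x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k)$ is the residual $\|x_k-T(x_k)\|$. It is $O((\sum_{i<k}\alpha_i(1-\alpha_i))^{-1/2})$ [7].

When $T$ is the mean of nonexpansive mappings $T_1,\dots,T_n$, Iiduka [11] replaces it by an average of $b_k$ independent samples:

$$x_{k+1}=(1-\alpha_k)x_k+\frac{\alpha_k}{b_k}\sum_{i=1}^{b_k}T_{\xi_{k,i}}(x_k).\tag{1}$$

He proves almost-sure convergence in $\mathbb R^d$ when the variance of $T_\xi(x)$ is bounded uniformly in $x$, $\sum_k\alpha_k(1-\alpha_k)=+\infty$, and $\sum_kb_k^{-1/2}<+\infty$. For $b_k\asymp k^c$, the last condition means $c>2$. He also argues that the batch size has to increase. This raises the following question.

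> If we know only that each $T_i$ is nonexpansive and that $T$ has a fixed point, how fast must the batch size increase for the residual to vanish almost surely?

We ask about the residual because the iterates face an elementary obstruction. For the two mappings $x\mapsto x\pm1$ on $\mathbb R$, the iterates diverge unless $\sum_k\alpha_k^2/b_k<+\infty$, although every one of them is a fixed point of $T$.

### 1.2 Previous results on stochastic Krasnosel'skiĭ–Mann algorithms

Almost-sure convergence under summability conditions on the errors was established in [5, 6]. The ODE method [4] tolerates much more slowly decreasing noise, but its limit set theorems require bounded iterates.

The closest result is due to Cortild, Cartis, and Peypouquet [8]. They treat single nonexpansive samples, from a possibly infinite family, and assume finite variance at one fixed point only. Under $\sum_k\alpha_k=+\infty$ and $\sum_k\alpha_k^2<+\infty$, they prove that the residual vanishes and the iterates converge weakly almost surely [8, Theorem 2.13]. For $\alpha_k\asymp k^{-a}$, this requires $a>1/2$. Their almost-sure rate concerns the smallest residual seen so far.

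Tamizholi, Chandak, and Singh [14] bound the last residual in mean square under martingale noise. They allow every $a\in(0,1)$ when the variance is bounded. When it may grow like $1+\|x_k\|^2$, they need $a>1/2$ and give a counterexample for $a\le1/2$. Their noise need not come from nonexpansive samples.

Thus, for variances that may grow with the iterate, both analyses stop at square summability.

### 1.3 Main results

Define the elapsed time and the noise level by

$$t_k:=1+\sum_{i<k}\alpha_i,\qquad \rho_k:=\frac{\alpha_k}{b_k}.$$

Suppose that $\rho_k\asymp t_k^{-\nu}$. Then $\sum_k\alpha_k^2/b_k<+\infty$ means $\nu>1$. For $\nu\in[1/4,1]$, we prove without a variance assumption that

$$\limsup_{k\to+\infty}\frac{\log\|x_k-T(x_k)\|}{\log t_k}\le\max\left\{\frac14-\nu,\,-\frac\nu2\right\}\quad\text{a.s.}\tag{2}$$

(Theorem 3.1). We then construct one family of four mappings on $\ell^2$ for which the reverse inequality holds for every such schedule and every $\nu\ge0$ (Theorem 3.2). Hence (2) is exact, and the critical value is $\nu=1/4$. The resulting conditions for the residual to vanish almost surely compare as follows.

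| | Uniform variance bound | Constant step, $b_k\asymp k^c$ | One sample, $\alpha_k\asymp k^{-a}$ |
|---|---|---|---|
| [11] | assumed | $c>2$ | not covered |
| [8] | not assumed | not covered | $a>1/2$ |
| Theorem 3.1 | not assumed | $c>1/4$ | $a>1/5$ |
| Theorem 3.2 | not assumed | fails for $c<1/4$ | fails for $a<1/5$ |

The exponent $1/4$ is caused by short bursts of variance at random times. Two further results support this explanation. With bounded variance, $\rho_k\log t_k\to0$ suffices (Theorem 3.3). Without it, a constant step size and polylogarithmic batch sizes still give mean-square convergence (Theorem 3.4). In particular, for a constant step size and $0<c<1/4$, the residual can tend to zero in mean square while being almost surely unbounded.

### Notation and definitions

A mapping is nonexpansive if it is $1$-Lipschitz, and $\mathrm{Fix}(T)$ is the fixed point set of $T$. We write $u_k\asymp v_k$ if $u_k/v_k$ lies between two positive constants. For nonnegative random variables, $X_k\preceq t_k^\gamma$ means that, for every $\epsilon>0$, $X_k=O(t_k^{\gamma+\epsilon})$ almost surely. The symbol $\mathbb E_k$ denotes expectation conditioned on the batches drawn before step $k$. The letter $C$ denotes constants that may change from line to line.

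Besides textbook probability inequalities, we use three results.

- **Robbins–Siegmund [13].** Let $X_k,Y_k,Z_k\ge0$ be adapted, with $\mathbb E_kX_{k+1}\le X_k-Y_k+Z_k$ and $\sum Z_k<+\infty$ a.s. Then $X_k$ converges and $\sum Y_k<+\infty$ a.s.
- **Pinelis [12, Theorem 3.5].** A sum $\zeta$ of independent centered $H$-valued vectors with norms at most $c_i$ satisfies $\mathrm P(\|\zeta\|^2\ge z)\le2\exp(-z/(2\sum c_i^2))$.
- **Erdős [10].** Suppose that $M$ of the real numbers $a_i$ have modulus at least $a>0$. For independent uniform signs, $\sum\pm a_i$ lies in a given open interval of length $2a$ with probability at most $M^{-1/2}$.

## 2 Stochastic Nonexpansive Fixed Point Problem without Bounded Variance

### 2.1 Problem and examples

**Problem 2.1.** Let $T_1,\dots,T_n\colon H\to H$, and let $\xi$ be a random index with $q:=\min_i\mathrm P(\xi=i)>0$. Put $T:=\mathbb E[T_\xi]$ and $G:=\mathrm{Id}-T$. Using samples of $\xi$, generate points $x_k$ with $G(x_k)\to0$.

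**Assumption 2.1.**

- (A0) [Solvability] There is a point $x^\star\in\mathrm{Fix}(T)$.
- (A1) [Nonexpansivity] Every $T_i$ is nonexpansive.

The following additional hypothesis of [11] is used only in Theorem 3.3.

- (A2) [Bounded variance] $\sup_x\mathbb E\|T_\xi(x)-T(x)\|^2\le\sigma^2$ for some $\sigma>0$.

**Example 2.1.** Let $\xi$ be uniform. The following standard families satisfy (A1); see [3].

(i) [Possibly inconsistent feasibility] $T_i$ is the projection onto a nonempty closed convex set $C_i$. Then $G$ is the gradient of $\frac1{2n}\sum_i\mathrm{dist}(\cdot,C_i)^2$, and (A0) says that this function has a minimizer.

(ii) [Zero of a sum] $T_i=\mathrm{Id}-\eta A_i$, where $A_i$ is $\gamma$-cocoercive and $0<\eta\le2\gamma$. Then (A0) says that $\sum_iA_i$ has a zero. Gradients of smooth convex functions are a special case.

Condition (A2) is restrictive in these examples. For affine $T_i$, as in least squares, it holds only if all the $T_i$ have the same linear part.

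### 2.2 Properties of the mini-batch noise

Put $N_i:=T_i-T$. We regard $N(x):=(N_i(x))_{i=1}^n$ as a vector with the norm $\|N(x)\|_{\mathrm P}^2:=\mathbb E\|N_\xi(x)\|^2$, so that $\|N(x)\|_{\mathrm P}^2$ is the variance at $x$. For a batch $\boldsymbol\xi$ of $b$ independent copies of $\xi$, let $N_{\boldsymbol\xi}:=\frac1b\sum_{i=1}^bN_{\xi_i}$.

**Proposition 2.1.** *Assume (A1). Let $\alpha\in(0,1)$, $\beta:=\alpha(1-\alpha)$, $S:=\mathrm{Id}-\alpha G$, and $x,y\in H$. Then the following hold.*

(i) $\|N(x)-N(y)\|_{\mathrm P}^2\le2\|G(x)-G(y)\|\,\|x-y\|$.

(ii) $\|S(x)-S(y)\|^2\le\|x-y\|^2-\alpha\|N(x)-N(y)\|_{\mathrm P}^2-\beta\|G(x)-G(y)\|^2$.

(iii) $\|G(x)\|^2\le\|G(y)\|^2+\|x-S(y)\|^2/\beta$.

(iv) *The vector $\zeta:=\alpha N_{\boldsymbol\xi}(x)$ is centered, and $\mathbb E\|\zeta\|^2=\frac{\alpha^2}b\|N(x)\|_{\mathrm P}^2$. If $\frac\alpha b\|N(x)\|_{\mathrm P}^2\le q\Gamma$ with $\Gamma>0$, then, for $h\in H$ and $0\le\theta\le1/(8\Gamma)$,*

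$$\mathbb E\exp\big(\langle h,\zeta\rangle+\theta\|\zeta\|^2\big)\le\exp\big(\alpha\Gamma(\|h\|^2+8\theta)\big).$$

*Proof.* As in the proof of [8, Lemma 2.4], the variance identity and (A1) give

$$\|N(x)-N(y)\|_{\mathrm P}^2\le\|x-y\|^2-\|T(x)-T(y)\|^2.\tag{3}$$

In particular, $T$ is nonexpansive.

(i) The right side of (3) equals $2\langle G(x)-G(y),x-y\rangle-\|G(x)-G(y)\|^2$.

(ii) Insert (3) into the identity

$$\|S(x)-S(y)\|^2=(1-\alpha)\|x-y\|^2+\alpha\|T(x)-T(y)\|^2-\beta\|G(x)-G(y)\|^2.$$

(iii) We have $\|G(x)\|\le\|x-T(y)\|+\|x-y\|$. The Cauchy–Schwarz inequality then gives

$$\beta\|G(x)\|^2\le\alpha\|x-T(y)\|^2+(1-\alpha)\|x-y\|^2=\|x-S(y)\|^2+\beta\|G(y)\|^2.$$

(iv) The first two claims follow from the definition of $T$ and independence. Since $\|N_i(x)\|^2\le\|N(x)\|_{\mathrm P}^2/q$, the summands of $\zeta$ have norm bounds $c_i$ with $\sum c_i^2\le\alpha\Gamma$. Hoeffding's lemma gives $\mathbb Ee^{2\langle h,\zeta\rangle}\le e^{2\alpha\Gamma\|h\|^2}$, and Pinelis' inequality gives

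$$\mathbb Ee^{2\theta\|\zeta\|^2}\le1+\int_0^\infty4\theta e^{2\theta z-z/(2\alpha\Gamma)}\,dz\le1+16\theta\alpha\Gamma .$$

The Cauchy–Schwarz inequality combines these two bounds. ∎

## 3 Mini-Batch Stochastic Krasnosel'skiĭ–Mann Algorithm

Throughout, $x_0$, $\alpha_k\in(0,1)$, and $b_k\in\mathbb N$ are deterministic, and

$$\bar\alpha:=\sup_k\alpha_k<1,\qquad\sum_k\alpha_k=+\infty .$$

Put $\beta_k:=\alpha_k(1-\alpha_k)$ and $S_k:=\mathrm{Id}-\alpha_kG$. Iteration (1) then reads as follows.

**Algorithm 1** ([11]). For $k=0,1,\dots$, draw a fresh batch $\boldsymbol\xi_k$ of $b_k$ independent copies of $\xi$, and set

$$x_{k+1}=S_k(x_k)+\alpha_kN_{\boldsymbol\xi_k}(x_k).$$

For real $m\ge1$, let $\kappa(m):=\min\{k:t_k\ge m\}$. Then $m\le t_{\kappa(m)}<m+1$.

### 3.1 Convergence and convergence rate

We compare $(x_k)$ with a sequence that uses the same batches but evaluates the noise at the fixed point:

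$$y_0:=x_0,\qquad y_{k+1}:=S_k(y_k)+\alpha_kN_{\boldsymbol\xi_k}(x^\star).$$

This device comes from linear stochastic approximation [1, 2].

Our first lemma bounds the residual by the noise actually encountered. Its proof uses a reference point that is pulled toward the iterates, an idea that Zamani and Glineur [15] used for the subgradient method.

**Lemma 3.1.** *Under Assumption 2.1, let $(u_k,\hat u_k)$ be either $(x_k,x_k)$ or $(y_k,x^\star)$. Let $m\ge2$ be an integer, $m_0\in[1,m/2]$, and $\Gamma>0$. Outside an event of probability at most $m^{-2}$, the following implication holds. If $\rho_k\|N(\hat u_k)\|_{\mathrm P}^2\le q\Gamma$ whenever $m_0\le t_k<m+1$, then*

$$\max_{k:\ m\le t_k<m+1}\|G(u_k)\|^2\le C\left(\frac{\|u_{\kappa(m_0)}-x^\star\|^2}{m}+\Gamma\log m\right),\tag{4}$$

*where $C$ depends only on $\bar\alpha$. Consequently, for every $\gamma\in\mathbb R$,*

$$\rho_k\|N(\hat u_k)\|_{\mathrm P}^2\preceq t_k^\gamma\ \text{ and }\ \|u_k-x^\star\|^2\preceq t_k^{\gamma+1}\quad\Longrightarrow\quad\|G(u_k)\|^2\preceq t_k^\gamma.\tag{5}$$

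*Proof.* Let $k_0:=\kappa(m_0)$, $K:=\kappa(m+1)$, and $L_k:=1+\sum_{i=k}^{K-1}\beta_i$. Starting from $z_{k_0}:=x^\star$, define

$$d_k:=u_{k+1}-S_k(z_k),\qquad z_{k+1}:=S_k(z_k)+\frac{\beta_k}{L_k}d_k,\qquad V_k:=\|G(z_k)\|^2+\frac{2\|u_k-z_k\|^2}{L_k}.$$

Since $u_{k+1}-z_{k+1}=(L_{k+1}/L_k)d_k$, Proposition 2.1(iii) gives

$$V_{k+1}\le\|G(z_k)\|^2+\omega_k\|d_k\|^2,\qquad \omega_k:=\frac2{L_k}-\frac{\beta_k}{L_k^2}\in\Big(0,\frac2{L_k}\Big].$$

Write $d_k=\Delta_k+\zeta_k$, where $\Delta_k:=S_k(u_k)-S_k(z_k)$ and $\zeta_k:=\alpha_kN_{\boldsymbol\xi_k}(\hat u_k)$. From $\|\Delta_k\|\le\|u_k-z_k\|$, we obtain

$$V_{k+1}-V_k\le-\frac{\beta_k}{L_k^2}\|\Delta_k\|^2+2\omega_k\langle\Delta_k,\zeta_k\rangle+\omega_k\|\zeta_k\|^2 .$$

Let $\lambda:=(1-\bar\alpha)/(16\Gamma)$, so that $16\lambda\alpha_k\Gamma\le\beta_k$. Whenever $\rho_k\|N(\hat u_k)\|_{\mathrm P}^2\le q\Gamma$, Proposition 2.1(iv) applies with $h=2\lambda\omega_k\Delta_k$ and $\theta=\lambda\omega_k$. It yields

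$$\mathbb E_ke^{\lambda(V_{k+1}-V_k)}\le\exp\left(\frac{\lambda(16\lambda\alpha_k\Gamma-\beta_k)\|\Delta_k\|^2}{L_k^2}+\frac{16\lambda\alpha_k\Gamma}{L_k}\right)\le e^{\beta_k/L_k}\le\frac{L_k}{L_{k+1}}.$$

Hence $L_ke^{\lambda(V_k-V_{k_0})}$, stopped at the first $k$ at which the noise bound fails, is a nonnegative supermartingale. Apply Ville's maximal inequality and use $L_k\ge1$. Outside an event of probability at most $m^{-2}$, the premise of the lemma implies

$$V_k\le\frac{2\|u_{k_0}-x^\star\|^2}{L_{k_0}}+\frac{\log(m^2L_{k_0})}{\lambda}\qquad(k_0\le k\le K).$$

Here $(1-\bar\alpha)m/2\le L_{k_0}\le m+2$. If $t_k\ge m$, then $L_k\le3$, and so

$$\|G(u_k)\|^2\le(\|G(z_k)\|+2\|u_k-z_k\|)^2\le(1+2L_k)V_k\le7V_k.$$

This proves (4).

For (5), take $m_0=m/2$ and $\Gamma=m^{\gamma+\epsilon}$. Almost surely, the premise holds for all large $m$. By the Borel–Cantelli lemma, so does (4). ∎

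The second lemma shows that $x_k$ obeys a better distance bound from $y_k$ than from $x^\star$. This gain is the source of the exponent $1/4$.

**Lemma 3.2.** *Under Assumption 2.1, let $\rho_k=O(t_k^{-\nu})$ with $\nu\in(0,1]$, and put $\mu:=\max\{1/2-\nu,0\}$. Then*

$$\|y_k-x^\star\|^2\preceq t_k^{1-\nu},\qquad\|x_k-y_k\|^2\preceq t_k^{2\mu},\qquad\|x_k-x^\star\|^2\preceq t_k^{1-\nu}.$$

*Proof.* Put $Y_k:=\|N(y_k)-N(x^\star)\|_{\mathrm P}$ and $D_k:=\|N(x_k)-N(y_k)\|_{\mathrm P}$. Proposition 2.1(ii) and (iv) give

$$\mathbb E_k\|y_{k+1}-x^\star\|^2\le\|y_k-x^\star\|^2-\alpha_kY_k^2+\alpha_k\rho_k\|N(x^\star)\|_{\mathrm P}^2 .$$

Divide by $t_{k+1}^{1-\nu+\epsilon}$. We have $t_k\le t_{k+1}\le2t_k$ and $\sum_k\alpha_kt_{k+1}^{-1-\epsilon}\le\int_1^\infty t^{-1-\epsilon}dt<+\infty$. The Robbins–Siegmund theorem therefore gives the first claim, together with

$$\sum_k\alpha_kY_k^2\,t_{k+1}^{-(1-\nu+\epsilon)}<+\infty\quad\text{a.s.}\tag{6}$$

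The noise in $x_{k+1}-y_{k+1}$ is $\alpha_k(N_{\boldsymbol\xi_k}(x_k)-N_{\boldsymbol\xi_k}(x^\star))$. Hence

$$\begin{aligned}\mathbb E_k\|x_{k+1}-y_{k+1}\|^2&\le\|x_k-y_k\|^2-\alpha_kD_k^2+\alpha_k\rho_k(D_k+Y_k)^2\\&\le\|x_k-y_k\|^2+\frac{\alpha_k\rho_k}{1-\bar\alpha}Y_k^2,\end{aligned}$$

where we maximized over $D_k$ and used $\rho_k\le\bar\alpha$. Divide by $t_{k+1}^{2\mu+\epsilon}$. Since $2\mu+\nu\ge1-\nu$, the error terms are summable by (6). The Robbins–Siegmund theorem gives the second claim. The third follows from $2\mu\le1-\nu$. ∎

**Theorem 3.1.** *Under Assumption 2.1, let $\rho_k=O(t_k^{-\nu})$ with $\nu\in[1/4,1]$. Then Algorithm 1 satisfies*

$$\|x_k-T(x_k)\|\preceq t_k^{\max\{1/4-\nu,\,-\nu/2\}}.$$

*In particular, if $\rho_k=O(t_k^{-\nu})$ for some $\nu>1/4$, then $\|x_k-T(x_k)\|\to0$ almost surely.*

*Proof.* Lemma 3.2 and (5) give $\|G(y_k)\|^2\preceq t_k^{-\nu}$.

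Let $\gamma^\star$ be the infimum of the $\gamma\ge0$ such that $\|G(x_k)\|^2\preceq t_k^\gamma$. It is finite because $\|G(x_k)\|\le2\|x_k-x^\star\|$, and it is attained by the definition of $\preceq$. Proposition 2.1(i) and Lemma 3.2 yield

$$\|N(y_k)-N(x^\star)\|_{\mathrm P}^2\le2\|G(y_k)\|\,\|y_k-x^\star\|\preceq t_k^{1/2-\nu},$$

$$\|N(x_k)-N(y_k)\|_{\mathrm P}^2\le2(\|G(x_k)\|+\|G(y_k)\|)\,\|x_k-y_k\|\preceq t_k^{\mu+\gamma^\star/2}.$$

Therefore $\rho_k\|N(x_k)\|_{\mathrm P}^2\preceq t_k^{\mu-\nu+\gamma^\star/2}$. This exponent is at least $-\nu$, so Lemma 3.2 supplies the second hypothesis of (5). We conclude that

$$\|G(x_k)\|^2\preceq t_k^{\mu-\nu+\gamma^\star/2}.$$

Since $\nu\ge1/4$, we have $\mu\le\nu$. Thus $\gamma^\star\le\gamma^\star/2$, which forces $\gamma^\star=0$. The last display is now the assertion. ∎

### 3.2 Divergence below the critical exponent

We construct the mappings as a direct sum of finite-dimensional blocks. Each block has three parts.

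- A vector $p$ accumulates additive noise. Its coordinates rotate like the hands of a clock.
- A delay line $v$ reads from $p$ when the hands will next be aligned. It builds a narrow pulse that reaches the end of the line at that random time.
- A scalar $w$ receives the output of the line multiplied by a random sign, so that the pulse becomes a burst of variance.

For an integer $J\ge5$, put

$$Q:=2^J,\quad\ell:=Q^{J+2},\quad W:=\ell Q^J,\quad K:=Q^4W=Q^{2J+6},\quad\eta:=\frac1K.$$

Then $\ell=Q\sqrt W=\sqrt K/Q$, and $Q=K^{o(1)}$ as $J\to+\infty$. Define the frequencies

$$\theta_j:=\frac{2\pi Q^{j-1}}W\le\frac{2\pi}{\sqrt K}\qquad(1\le j\le J).$$

Let $H_J:=\mathbb C^J\times\mathbb R^W\times\mathbb R$, viewed as a real Euclidean space with points $(p,v,w)$. The coordinates of $v$ are $v(0),\dots,v(W-1)$, and coordinates with larger indices are read as $0$. Let $(Bv)(r):=v(r+1)$. For real $\tau$, let $(R^\tau p)(j):=e^{\mathrm i\theta_j\tau}p(j)$, and write $R:=R^1$. Define

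$$\phi(p):=\max\Big\{0,\ \min_{j}\Big(\frac{20}Q\,\mathrm{Re}\,p(j)-|\mathrm{Im}\,p(j)|\Big)\Big\},\qquad\Phi(p)(r):=\frac{\phi(R^rp)}{2\cdot3^J\sqrt\ell}\quad(0\le r<W).$$

For $(s,s')\in\{-1,1\}^2$ and $\mathbf 1:=(1,\dots,1)$, set

$$T^J_{s,s'}(p,v,w):=\Big((1-\eta)Rp+\frac sQ\mathbf 1,\ \ (1-\eta)Bv+\eta\Phi(p),\ \ s'\Big(v(0)+\frac1Q\Big)\Big).\tag{7}$$

Finally, let $H:=\bigoplus_{J\ge5}H_J$, which is isometric to $\ell^2$, and let $T_{s,s'}:=\bigoplus_JT^J_{s,s'}$. The four mappings are sampled uniformly.

**Lemma 3.3.**

(i) *For every $p\in\mathbb C^J$, there is an interval $I\subset[W,2W)$ of length $\ell$ such that*

$$\big|(R^\tau p)(j)-|p(j)|\big|\le\frac{2\pi}Q|p(j)|\qquad(\tau\in I,\ 1\le j\le J).$$

(ii) *The mappings $T_{s,s'}$ are nonexpansive on $H$, and $\mathrm{Fix}(T)=\{0\}$.*

*Proof.* Split $[0,W)$ into $Q^J$ intervals of length $\ell$. They correspond bijectively to the first $J$ base-$Q$ digits $d_1,\dots,d_J$ of $\tau/W$. On the interval with these digits,

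$$\theta_j\tau\in\Big[\frac{2\pi d_j}Q,\frac{2\pi(d_j+1)}Q\Big)\pmod{2\pi}.\tag{8}$$

(i) Choose each $d_j$ so that the arc in (8) contains $-\arg p(j)$, with any choice if $p(j)=0$. Translate the corresponding interval by $W$, which is a period of $R^\tau$.

(ii) If $\phi(R^rp)>0$, then each $\theta_jr$ lies within $20/Q$ of $-\arg p(j)$ modulo $2\pi$. An arc of length $40/Q$ meets at most $9$ of the arcs in (8). Hence $\Phi(p)$ has at most $9^J\ell$ nonzero coordinates. Since $\phi$ is $\sqrt2$-Lipschitz,

$$\|\Phi(p)-\Phi(p')\|^2\le2\cdot9^J\ell\cdot\frac{2\|p-p'\|^2}{4\cdot9^J\ell}=\|p-p'\|^2.$$

Now take two points of $H_J$ with difference $(\delta p,\delta v,\delta w)$. By convexity of the squared norm, the squared distance between their images under (7) is at most

$$(1-\eta)^2\|\delta p\|^2+(1-\eta)\|B\,\delta v\|^2+\eta\|\delta p\|^2+\delta v(0)^2\le\|\delta p\|^2+\|\delta v\|^2.$$

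Moreover, $\sum_J\|T^J_{s,s'}(0)\|^2=\sum_J(J+1)4^{-J}<+\infty$. Thus the direct sums are well defined and nonexpansive.

On $H_J$, the mean mapping is $((1-\eta)Rp,\ (1-\eta)Bv+\eta\Phi(p),\ 0)$. Its fixed point equation gives $p=0$, then $v=0$, and $w=0$. ∎

Run Algorithm 1 from $x_0=0$. Let $\bar s_k$ and $\bar s'_k$ be the batch means of the first and second signs. In block $J$,

$$\begin{aligned}p_{k+1}&=\big((1-\alpha_k)\mathrm{Id}+\alpha_k(1-\eta)R\big)p_k+\alpha_k\bar s_k\mathbf 1/Q,\\v_{k+1}&=\big((1-\alpha_k)\mathrm{Id}+\alpha_k(1-\eta)B\big)v_k+\alpha_k\eta\,\Phi(p_k),\\w_{k+1}&=(1-\alpha_k)w_k+\alpha_k\bar s'_k\big(v_k(0)+1/Q\big).\end{aligned}\tag{9}$$

In particular, $p_k$ and $v_k$ depend only on the first signs.

**Lemma 3.4.** *Let $\rho_k\asymp t_k^{-\nu}$ with $\nu\ge0$. Almost surely, for every sufficiently large $J$, there are indices $l_1<l_2$, determined by the first signs, such that $K\le t_{l_1}<t_{l_2}\le2K$, $1<t_{l_2}-t_{l_1}<3$, and*

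$$v_l(0)\ge Q^{-9}K^{1/4-\nu/2}\qquad(l_1\le l<l_2).$$

*Proof.* All implied constants are independent of $J$. Put $z_j:=(1-\eta)e^{\mathrm i\theta_j}-1$. Then $z_j=\mathrm i\theta_j+O(1/K)$ and $|z_j|^2=O(1/K)$. Taking logarithms gives

$$\Lambda_j(k,l):=\prod_{h=k}^{l-1}(1+\alpha_hz_j)=\exp\Big(\mathrm i\theta_j(t_l-t_k)+O\Big(\frac{t_l-t_k}K\Big)\Big).\tag{10}$$

Let $k_1:=\kappa(K)$, $k_2:=\kappa(K+3W)$, and $A:=Q^{-3/2}K^{(1-\nu)/2}$.

*Step 1: every coordinate of $p_{k_1}$ is large.* By (9),

$$p_{k_1}(j)=Q^{-1}\sum_{k<k_1}\alpha_k\bar s_k\Lambda_j(k+1,k_1),$$

which is a linear combination of independent signs. The steps with $K/2\le t_k<K$ contribute $\sum b_k=\sum\alpha_k/\rho_k\asymp K^{1+\nu}$ signs. By (10), each of them has a coefficient of modulus $\asymp K^{-\nu}/Q$.

Either the real parts of at least half of these coefficients, or the imaginary parts of at least half of them, have modulus of that order. Apply Erdős' bound to that part of the sum, covering $[-A,A]$ by short intervals. This gives

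$$\mathrm P(|p_{k_1}(j)|<A)=O\big((1+AQK^\nu)K^{-(1+\nu)/2}\big)=O(Q^{-1/2}).$$

*Step 2: the later noise is small in comparison.* For $k_1\le k\le k_2$,

$$p_k(j)=\Lambda_j(k_1,k)\big(p_{k_1}(j)+M_k(j)\big),\qquad M_k(j):=\sum_{h=k_1}^{k-1}\frac{\alpha_h\bar s_h}{Q\,\Lambda_j(k_1,h+1)}.$$

The martingale $M_k(j)$ satisfies $\mathbb E|M_{k_2}(j)|^2=O(WK^{-\nu}Q^{-2})=O(A^2Q^{-3})$. By Doob's inequality, $\max_k|M_k(j)|>A/Q$ has probability $O(1/Q)$.

Since $\sum_JJ2^{-J/2}<+\infty$, the Borel–Cantelli lemma applies to the exceptional events of both steps, taken over all $j\le J$. Also, $\Lambda_j(k_1,k)=e^{\mathrm i\theta_j(t_k-t_{k_1})}(1+O(Q^{-4}))$ by (10). Hence, almost surely, for all large $J$, all $j$, and all $k_1\le k\le k_2$,

$$|p_{k_1}(j)|\ge A,\qquad\big|p_k(j)-(R^{t_k-t_{k_1}}p_{k_1})(j)\big|\le\frac2Q|p_{k_1}(j)|.\tag{11}$$

*Step 3: the coordinates align.* Let $I$ be the interval of Lemma 3.3(i) for $p_{k_1}$. Suppose that $k_1\le k\le k_2$ and $t_k-t_{k_1}+r\in I$. By (11), the number $(R^rp_k)(j)$ lies within $9|p_{k_1}(j)|/Q$ of $|p_{k_1}(j)|$ for every $j$. Therefore

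$$\phi(R^rp_k)\ge A\Big(\frac{20}Q\Big(1-\frac9Q\Big)-\frac9Q\Big)\ge\frac AQ.\tag{12}$$

*Step 4: the inputs to the delay line arrive together.* Let $\tau$ be the midpoint of $I$, and put $l_1:=\kappa(t_{k_1}+\tau)$ and $l_2:=\kappa(t_{k_1}+\tau+2)$. These indices satisfy the stated time bounds, and $l_2\le k_2$.

Fix $l_1\le l<l_2$. We expand the second recursion in (9) by means of Bernoulli variables, as in [7]:

$$v_l(0)=\eta\sum_{k<l}\alpha_k\,\mathbb E_X\big[(1-\eta)^{X_k}\,\Phi(p_k)(X_k)\big].$$

Here $X_k$ is an auxiliary sum of independent Bernoulli variables with parameters $\alpha_h$, $k<h<l$, and $\mathbb E_X$ averages over $X_k$ only.

All terms are nonnegative, so we may keep only those with $t_l-t_k\le W/2$. They satisfy $k\ge k_1$, and their step sizes sum to at least $W/4$. For such $k$, the variable $X_k$ has mean $t_l-t_{k+1}$ and variance at most $W/2$. By Chebyshev's inequality, it lies within $\sqrt W$ of its mean with probability at least $1/2$. In that case,

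$$X_k<W,\qquad(1-\eta)^{X_k}\ge\frac12,\qquad|t_k-t_{k_1}+X_k-\tau|\le\sqrt W+2<\frac\ell2 .$$

Thus (12) applies with $r=X_k$, and

$$v_l(0)\ge\frac1K\cdot\frac W4\cdot\frac14\cdot\frac{A}{2\cdot3^JQ\sqrt\ell}=\frac{K^{1/4-\nu/2}}{32\cdot3^JQ^6}\ge Q^{-9}K^{1/4-\nu/2}.\qquad∎$$

**Theorem 3.2.** *The four mappings on $\ell^2$ defined by (7) satisfy Assumption 2.1. For every schedule with $\rho_k\asymp t_k^{-\nu}$, $\nu\ge0$, Algorithm 1 started at the unique fixed point of their mean satisfies*

$$\limsup_{k\to+\infty}\frac{\log\|x_k-T(x_k)\|}{\log t_k}\ge\max\left\{\frac14-\nu,\,-\frac\nu2\right\}\quad\text{a.s.}$$

*In particular, the residual is almost surely unbounded if $\nu<1/4$, and equality holds in (2) if $\nu\in[1/4,1]$.*

*Proof.* Assumption 2.1 holds by Lemma 3.3. Condition on a realization of all the first signs for which Lemma 3.4 holds. For each large $J$, the third recursion in (9) gives

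$$Z_J:=\sum_{l=l_1}^{l_2-1}\alpha_l\bar s'_l\Big(v_l(0)+\frac1Q\Big)=w_{l_2}-w_{l_1}+\sum_{l=l_1}^{l_2-1}\alpha_lw_l .$$

Since $w_l$ is a coordinate of $G(x_l)$, we have $|Z_J|\le5\max_{l_1\le l\le l_2}\|G(x_l)\|$.

Conditionally, $Z_J$ is a linear combination of independent signs with fixed coefficients. Its variance is

$$\sigma_J^2=\sum_{l=l_1}^{l_2-1}\alpha_l\rho_l\Big(v_l(0)+\frac1Q\Big)^2\ge K^{\max\{1/2-2\nu,\,-\nu\}-o(1)},$$

and its fourth moment is at most $3\sigma_J^4$. By the Paley–Zygmund inequality, $Z_J^2\ge\sigma_J^2/2$ with conditional probability at least $1/12$.

The intervals $[K,2K]$ of different blocks are disjoint, so the $Z_J$ are conditionally independent. By the second Borel–Cantelli lemma, almost surely $Z_J^2\ge\sigma_J^2/2$ for infinitely many $J$. Since $K\le t_l\le2K$ for $l_1\le l\le l_2$, the lower bound follows. Theorem 3.1 gives the equality statement. ∎

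Each block is itself a finite-dimensional instance of Problem 2.1. The same proof shows that it produces its burst with probability at least $1/12-o(1)$. Thus the obstruction also applies to pathwise estimates in $\mathbb R^d$ whose constants do not depend on $d$.

### 3.3 Two settings in which polylogarithmic batch sizes suffice

We first restore the variance assumption of [11].

**Theorem 3.3.** *Under Assumption 2.1 and (A2), the condition $\rho_k\log t_k\to0$ implies $\|x_k-T(x_k)\|\to0$ almost surely. For a constant step size, this condition is $b_k/\log k\to+\infty$, and there is an instance in $\mathbb R$ for which the conclusion fails whenever $b_k=O(\log k)$.*

*Proof.* Under (A2), $\|N_i(x)\|\le\sigma/\sqrt q$, and hence $\|x_k-x^\star\|\le\|x_0-x^\star\|+\sigma t_k/\sqrt q$. Apply Lemma 3.1 for $m\ge3$ with

$$m_0=m^{1/3},\qquad\Gamma=\frac{\sigma^2}q\sup_{k\ge\kappa(m_0)}\rho_k=o\Big(\frac1{\log m}\Big).$$

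The premise always holds, and the right side of (4) tends to $0$. The Borel–Cantelli lemma gives the first claim.

For the second claim, take the two constant mappings $\pm1$ on $\mathbb R$, so that $G(x)=x$. For $k\ge2$, let $m_k:=\min\{b_k,\lfloor\log_2k\rfloor\}$. With probability at least $1/(2k)$, the first $m_k$ samples of batch $k$ equal $1$ and the others have a nonnegative sum. These events are independent, so almost surely infinitely many of them occur. On each of them, $x_{k+1}-(1-\alpha)x_k\ge\alpha m_k/b_k$, which is bounded away from $0$. ∎

Next, we drop (A2) and weaken the mode of convergence. The proof runs two copies of the algorithm on common samples, as is usual for iterated random functions [9], but with a time lag between them.

**Theorem 3.4.** *Under Assumption 2.1, let $\alpha_k=\alpha$, and let $(b_k)$ be nondecreasing with $b_k\ge(\log(k+2))^{2+\epsilon}$ for some $\epsilon>0$. Then $\mathbb E\|x_k-T(x_k)\|^2\to0$.*

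*Proof.* Put $\beta:=\alpha(1-\alpha)$ and

$$f_k:=(\mathbb E\|G(x_k)\|^2)^{1/2},\qquad g_k:=(\mathbb E\|N(x_k)\|_{\mathrm P}^2)^{1/2},\qquad B_m:=\sum_{k<m}\frac1{b_k}.$$

Let $\mathcal D:=\{1,2,4,\dots\}$. Since $B_m/m=O((\log(m+1))^{-2-\epsilon})$, we have $\sum_{m\in\mathcal D}\sqrt{B_m/m}<+\infty$.

Proposition 2.1(ii), (iv), and Young's inequality give

$$\mathbb E_k\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-\beta\|G(x_k)\|^2-\frac\beta2\|N(x_k)-N(x^\star)\|_{\mathrm P}^2+\frac C{b_k}.$$

Summing, we obtain for $m\ge1$

$$\mathbb E\|x_m-x_0\|^2+\sum_{k<m}f_k^2\le CB_m,\qquad\sum_{k<m}g_k^2\le Cm.\tag{13}$$

Fix $m\ge1$. Let $(x'_k)$ start at $x_0$ and use as its $k$-th batch the first $b_k$ samples of $\boldsymbol\xi_{k+m}$. It has the same law as $(x_k)$. The conditional variance of $x_{k+m+1}-x'_{k+1}$ equals

$$\frac{\alpha^2}{b_{k+m}}\|N(x_{k+m})-N(x'_k)\|_{\mathrm P}^2+\alpha^2\Big(\frac1{b_k}-\frac1{b_{k+m}}\Big)\|N(x'_k)\|_{\mathrm P}^2 .$$

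Combine this with Proposition 2.1(ii), sum over $k$, and use (13) and the triangle inequality in $L^2$. For both $h=f$ and $h=g$, this yields

$$\beta\sum_{k=0}^{K-m}(h_{k+m}-h_k)^2\le CB_m+\sum_{k=0}^{K-m}\Big(\frac1{b_k}-\frac1{b_{k+m}}\Big)g_k^2.\tag{14}$$

Next, compare the averages of $h$ over the last $m$ and the last $2m$ indices up to $K$. Telescoping over $m\in\mathcal D$ and applying the Cauchy–Schwarz inequality gives

$$h_K\le\frac2{K+1}\sum_{k=0}^Kh_k+\sum_{\substack{m\in\mathcal D\\2m\le K+1}}\Big(\frac1m\sum_{k=K-2m+1}^{K-m}(h_{k+m}-h_k)^2\Big)^{1/2}.\tag{15}$$

We first show that $(g_k)$ is bounded. Let $g_K^*:=\max_{k\le K}g_k$. For any $k_0$, the last sum in (14) is at most

$$\sum_{k<k_0}g_k^2+(g_K^*)^2\min\{B_m,\ m/b_{k_0}\}.$$

By dominated convergence, we can choose $k_0$ such that $\sum_{m\in\mathcal D}\min\{B_m/m,1/b_{k_0}\}^{1/2}\le\sqrt\beta/2$. Then (13)–(15) give $g_K\le C+g_K^*/2$ for all $K$. Hence $\sup_kg_k\le2C$.

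Inequality (14) now gives $\sum_{k\ge0}(f_{k+m}-f_k)^2\le CB_m$. Take $h=f$ in (15). Its first term tends to $0$ by (13). Each term of the second sum tends to $0$ as $K\to+\infty$ and is bounded by $C\sqrt{B_m/m}$. Dominated convergence gives $f_K\to0$. ∎

### 3.4 Concrete rates and application to Example 2.1

Let $\alpha_k=\alpha(k+1)^{-a}$ and $b_k=\lceil(k+1)^c\rceil$, where $\alpha\in(0,1)$, $a\in[0,1)$, and $c\ge0$. Then $t_k\asymp(k+1)^{1-a}$ and $\nu=(a+c)/(1-a)$. Hence

$$\nu>\frac14\iff5a+4c>1.$$

For a constant step size ($a=0$), Theorem 3.1 gives, almost surely,

$$\|x_k-T(x_k)\|\le\begin{cases}k^{-(c-1/4)+o(1)}&(1/4<c\le1/2),\\k^{-c/2+o(1)}&(1/2\le c\le1).\end{cases}$$

For a single sample ($c=0$), it gives

$$\|x_k-T(x_k)\|\le\begin{cases}k^{-(5a-1)/4+o(1)}&(1/5<a\le1/3),\\k^{-a/2+o(1)}&(1/3\le a\le1/2).\end{cases}$$

By Theorem 3.2, none of these exponents can be improved under Assumption 2.1.

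In Example 2.1(i), these rates hold for the gradient of the mean squared distance to the sets, even when the sets have no common point. In Example 2.1(ii), they hold for $\|\frac1n\sum_iA_i(x_k)\|$, even when the operators have no common zero. We do not claim that they are sharp for projections or gradients.

## 4 Conclusion and Future Work

We determined the critical growth of the batch size for the residual of the mini-batch stochastic Krasnosel'skiĭ–Mann algorithm to vanish almost surely under nonexpansivity and solvability alone. For polynomial schedules, the critical line is $5a+4c=1$, well below the square-summability line $2a+c=1$. Between the two lines, we found the exact worst-case exponent of the almost-sure rate. For a constant step size, the polynomial threshold disappears if the variance is bounded or if convergence is measured in mean square.

Three questions remain open. On the critical line, we showed that the residual is at most $k^{o(1)}$, but not whether it vanishes. Our counterexample uses blocks of increasing dimension, so the threshold in a fixed $\mathbb R^d$ may be lower. Finally, finiteness of the family enters through Proposition 2.1(iv), and infinite families with heavy-tailed samples may have a different critical line.
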